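# About the Deterministic Cost of Locating Ekeland Points of Lipschitz Data on Compact Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** On a compact metric space, the solution map of the parametric Ekeland variational problem is lower semicontinuous under mild assumptions. We ask how far this stability can be made quantitative for Lipschitz data. Suppose that ϱ-separated subsets of balls of radius R have O((R/ϱ)^D) points, where D ≥ 1. Then O(m^D log^{D+5} m) evaluations of the data locate an exact solution to within 2^{−m}, stably under perturbations. For every D > 1 we exhibit such a space on which, for every Lipschitz constant greater than one, all deterministic methods need Ω(m^D / log^{3D+3} m) evaluations. Thus the exponent D cannot be improved. Compactness alone gives no rate.

**Keywords** Ekeland's variational principle · Solution maps · Lower semicontinuity · Lower bounds · Assouad dimension · Laakso spaces

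**Mathematics Subject Classifications (2020)** 90C31 · 49J53 · 90C60

## 1 Introduction

This paper has two goals. The first is to give a quantitative counterpart of a lower semicontinuity theorem of Anh, Khanh and Quy [1], by counting the values of the data needed to locate a solution. The second, and main, goal is to show that the exponent in our count is optimal.

Let $(X,d)$ be a compact metric space, $\Lambda$ a metric space and $L>1$. We consider functions $f:X\times X\times\Lambda\to\mathbb R$ such that, for all $x,y,z,\lambda$,

$$f(x,x,\lambda)=0,\qquad f(x,z,\lambda)\le f(x,y,\lambda)+f(y,z,\lambda),\qquad f(x,y,\lambda)\le L\,d(x,y).\tag{F}$$

Then $f(x,\cdot,\lambda)$ is $L$-Lipschitz. The basic example is $g(y,\lambda)-g(x,\lambda)$, with $g(\cdot,\lambda)$ being $L$-Lipschitz. Subsection 5.3 of [1] deals with the problems

$$(\mathrm{EP}_\lambda):\ \text{find }\bar x\in X\text{ such that } f(\bar x,y,\lambda)+d(\bar x,y)\ge0\text{ for all }y\in X,$$

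$$(\mathrm{EVP}_\lambda):\ \text{find }\bar x\in X\text{ such that } f(\bar x,y,\lambda)+d(\bar x,y)>0\text{ for all }y\ne\bar x.$$

Their solution sets are denoted by $\Sigma(\lambda)\supset\hat\Sigma(\lambda)$. The first assertion below is a form of Ekeland's principle (see [2, 3]).

**Proposition 1** ([1], Proposition 9 and the proof of Theorem 7) *Under* (F), *the following assertions hold.*

(i) *For all $x$ and $\lambda$, there is $\bar x\in\hat\Sigma(\lambda)$ with $f(x,\bar x,\lambda)+d(x,\bar x)\le0$.*

(ii) *If $f(x,\cdot,\cdot)$ is lower semicontinuous for all $x\in\hat\Sigma(\bar\lambda)$, then $\hat\Sigma$ is lower semicontinuous at $\bar\lambda$.*

Assertion (ii) suggests that incomplete knowledge of the data can locate an exact solution. This is false for minimizers: a Lipschitz function on $[0,1]$ which vanishes at finitely many given points may have its only minimizer at any other point.

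By a *method* we mean a deterministic procedure which knows $X$ and $L$, evaluates $f(\cdot,\cdot,\bar\lambda)$ at adaptively chosen pairs, and returns a point $\hat x\in X$. Only evaluations are counted. Let $E_{X,L}(m)$ be the least number of them which guarantees $d(\hat x,\hat\Sigma(\bar\lambda))\le2^{-m}$ for all data satisfying (F). For $D\ge1$, we use the condition

$(\mathrm A_D)$: there is $C_0$ such that every $\varrho$-separated subset of a ball of radius $R\ge\varrho$ has at most $C_0(R/\varrho)^D$ points.

The infimum of all exponents $D>0$ with this property is the Assouad dimension $\dim_AX$. We prove that, for large $m$,

$$c\,m^D(\log m)^{-3D-3}\le E_{X,L}(m)\le C\,m^D(\log m)^{D+5}.$$

The upper bound holds on every compact space with $(\mathrm A_D)$ (Theorem 1). The lower bound holds, for each $D>1$, on one such space and for every $L>1$ (Theorem 2). Randomized methods are not considered.

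Stability of Ekeland points under variational convergences was studied in [4, 5]. The logical strength of the principle was analyzed in [6], and a constructive approximate version is given in [7]. For Lipschitz functions on $\mathbb R^n$, related stationarity problems need exponentially many evaluations in $n$ at a fixed accuracy [8, 9]. Here the space is fixed and the accuracy varies. For smooth functions on $\mathbb R^n$, this regime was treated in [10–12]. From [11, 12] we borrow the idea of trapping a solution by sampled barriers while a tolerance slowly increases. An Ekeland point is compared with all of $X$, so we must also control jumps over the barriers. We know of no earlier bounds of the above kind for general metric spaces.

The space in Theorem 2 is a version of Laakso's construction [13]. The proof is an adversary argument, as in the lower bounds for local search in [14]. It uses rebuilding along a binary counter [15] and routing through a random intermediate address [16].

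Section 2 studies a game on graphs, which is the core of the lower bound. Sections 3 and 4 contain the upper and lower bounds, and Section 5 discusses particular cases. Balls $B(x,R)$ are closed. The letter $C$ denotes constants depending only on $X$, $D$ and $L$.

## 2 About Descent on Laakso Graphs

Fix $\delta>0$. In this section constants depend only on $\delta$. For $k\ge1$, let $A_k$ be an alphabet with $2^{\lfloor k\delta\rfloor-\lfloor(k-1)\delta\rfloor}$ letters. The product of the sizes of $b$ consecutive alphabets is within a factor $2$ of $2^{\delta b}$. A *word with $h$ digits* is an element $w=(w_0,\dots,w_{h-1})$ of $A_n\times A_{n-1}\times\dots\times A_{n-h+1}$. All statements are uniform in $n\ge h$, which we omit from the notation.

For $\tau\in\mathbb Z$, let $\nu(\tau)$ be the exponent of $2$ in $\tau$, with $\nu(0)=\infty$. Any $2^{i+1}$ consecutive integers contain exactly one $\tau$ with $\nu(\tau)=i$.

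**Definition 1** The vertices $[\tau,w]$ of the graph $\Gamma_h$ are the pairs formed by a *level* $\tau\in\mathbb Z$ and a word with $h$ digits. Here $[\tau,w]=[\tau,w']$ when $w$ and $w'$ differ at most in the digit $\nu(\tau)$. Each pair $(\tau,w)$ gives an edge between $[\tau,w]$ and $[\tau+1,w]$, called *forward* when traversed in this direction. The part of $\Gamma_h$ between the levels $0$ and $2^h$ is denoted by $\Gamma_h^\circ$.

All degrees are at most $\mu:=2^{\lceil\delta\rceil+1}$. We write dist for the graph distance.

**Proposition 2** *The following assertions hold.*

(i) *Let $p=[\tau_p,w^p]$ and let $\alpha\ge1$ be an integer. There is an index $i_p$ such that $\operatorname{dist}([\tau,w],p)<2^{\alpha-1}$ implies $w_i=w_i^p$ for all $i\ge\alpha$, $i\ne i_p$. A word with the latter property is said to* match *$p$.*

(ii) *Let $0\le b\le b'\le h$. A uniformly random word has prescribed digits at all positions in $[b,b')$, except possibly one given position, with probability at most $\mu2^{-\delta(b'-b)}$.*

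*Proof* (i) Along a walk, a digit $i\ge\alpha$ can change only at a level divisible by $2^\alpha$. At most one such level is at distance less than $2^{\alpha-1}$ from $\tau_p$.

(ii) The product of the relevant alphabet sizes is at least $2^{\delta(b'-b)-1}/(\mu/2)$. □

Let $a$ be a large integer and set

$$N=2^a,\qquad J=\lfloor\delta a-4\log_2a\rfloor,\qquad h=5aJ,\qquad r_j=N^{5j}.\tag{1}$$

Thus $2^J\le N^\delta a^{-4}$. Give each oriented edge of $\Gamma_h$ a weight $\pi(z,z')\in[1,N^2]$. We require only that forward edges starting at nonnegative levels have weight $1$.

**Definition 2** A function $U$ on the vertices is *$j$-regular* if $U(z)-U(z')\le\pi(z,z')+jN$ for all adjacent $z,z'$. It *descends* at $z$ if $U(z)-U(z')\ge\pi(z,z')$ for some neighbor $z'$.

For a word $c$, let $R_c=\{[\tau,c]:\tau\ge0\}$, and let $\Phi_c(z)$ be the least weight of a walk from $z$ to $R_c$. The function $\Phi_c$ is $0$-regular, descends off $R_c$, and satisfies

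$$\operatorname{dist}(\cdot,R_c)\le\Phi_c\le N^2\operatorname{dist}(\cdot,R_c).$$

A forward walk of length $2^b$ can change all digits below $b$. Hence, if $c$ and $c'$ agree in the digits $\ge b$, then

$$\Phi_c\le\Phi_{c'}+2^b.\tag{2}$$

Let $v|_bc$ be the word whose digits below $b$ are those of $v$ and whose other digits are those of $c$. We need two kinds of forward walks starting at $[\tau,c]\in R_c$.

The *ray towards $v$* is the infinite walk $(z_\theta)_{\theta\ge0}$ which changes the digit $i$ to $v_i$ at the level in $[\tau+2^{i+1},\tau+2^{i+2})$ where this is possible. Using the word of the incoming edge, we have $z_\theta=[\tau+\theta,v|_bc]$, where $b$ depends only on $\tau$ and $\theta$. For $0\le b'\le h$,

$$\theta\le2^{b'+1}\Rightarrow b\le b',\qquad\theta\ge2^{b'+1}\Rightarrow b\ge b'.\tag{3}$$

Also $2^b\le\theta$ for $\theta\ge1$, so (2) gives

$$\Phi_c(z_\theta)\le\theta\quad\text{for all }\theta\ge0.\tag{4}$$

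Let $c'$ agree with $c$ in the digits $\ge b$. The *detour of order $b$ through $v$ to $R_{c'}$* ends at $[\tau_1,c']$, where $\tau_1=\tau+2^{b+2}$. Its first half is the beginning of the ray towards $v$. Its second half changes each digit $i<b$ to $c'_i$ at the suitable level in $(\tau_1-2^{i+2},\tau_1-2^{i+1}]$. All words on the second half have the form $v|_ic'$.

All our games have the same rule. In each round an opponent names a vertex. We reply with a function on the vertices which agrees with our preceding function at every vertex named in an earlier round.

**Proposition 3** *Let $a$ be large enough, depending only on $\delta$. For every $0\le j\le J$ and every word $c_0$, there is a strategy for $2^j-1$ rounds which starts from $\Phi_{c_0}$, never increases the function, and has the following properties. At every moment there are a number $\Delta\in[0,r_j]$ and a word $c$, agreeing with $c_0$ in the digits $\ge5aj$, such that the current function $U$ satisfies*

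(i) *$U$ is $j$-regular, and $U=\Phi_{c_0}$ wherever $\operatorname{dist}(\cdot,R_{c_0})\ge r_j$;*

(ii) *$U\ge\Phi_c-\Delta$, with equality on $R_c$, and $U$ descends off $R_c$;*

(iii) *all named vertices are at distance at least $N$ from $R_c$.*

*Moreover, after the last round,*

(iv) *for each vertex of $R_c$, the ray from it towards a uniformly random $v$ satisfies $U(z_\theta)\le5\theta-\Delta$ for all $\theta$, with probability at least $1-j/(2J)$.*

*Proof* For $j=0$, take $c=c_0$ and $\Delta=0$, and use (4). Assume the statement for some $j<J$. Play $2^j-1$ rounds of that strategy, ending with $U,c,\Delta$. Let $P$ be the set of named vertices, and let $p^*$ be the vertex named next. Put

$$l=5aj+4a,\qquad\ell=2^l=N^4r_j,\qquad\Delta'=\Delta+4\ell\le5\ell.$$

We reply to $p^*$ by moving $R_c$ far away from all named vertices, and then restart the strategy.

*Step 1: the new half-line.* Apply Proposition 2(i) with $\alpha=l-a+5$, so that $2^{\alpha-1}=16\ell/N$. Obtain $c'$ from $c_0$ by choosing the digits below $l$ uniformly at random. For $p\in P\cup\{p^*\}$, let $\beta(p)$ be the least $b\ge\alpha$ such that $c'_i=w_i^p$ for all $i\ge b$, $i\ne i_p$.

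For $\alpha\le b<l$, the event $\beta(p)=b$ has probability at most $\mu2^{-\delta(l-b)}$. So the expectation of $2^{-\delta(\beta(p)-\alpha)}$ is at most $(\mu(l-\alpha)+1)2^{-\delta(l-\alpha)}\le CaN^{-\delta}$. We can therefore fix $c'$ with

$$\sum_{p\in P\cup\{p^*\}}2^{-\delta(\beta(p)-\alpha)}\le Ca^{-3}<1.\tag{5}$$

In particular $\beta(p)>\alpha$. Hence $c'$ does not match $p$, and

$$\operatorname{dist}(p,R_{c'})\ge16\ell/N\quad\text{for all }p\in P\cup\{p^*\}.\tag{6}$$

Let $v$ be uniformly random. Call a random forward walk *spread* if its range of levels is fixed and its vertex at each level $\sigma$ is $[\sigma,v|_{b(\sigma)}c']$, with $b(\sigma)$ nonrandom. We claim that

$$\text{a spread walk comes closer than }6\ell/N\text{ to }P\text{ with probability at most }Ca^{-3}.\tag{7}$$

Suppose that it comes that close to $p$, and let $\sigma$ be its level nearest to $\tau_p$. Its vertex at this level is closer than $12\ell/N$ to $p$, so $v|_{b(\sigma)}c'$ matches $p$. This is impossible if $b(\sigma)<\beta(p)$. Otherwise it has probability at most $\mu2^{-\delta(\beta(p)-\alpha)}$. Now (5) gives (7).

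*Step 2: the new function.* Let $\pi'(z,y)$ be the least weight of a walk from $z$ to $y$ for the edge weights $\pi+(j+1)N$. A *channel* is a walk $y_0,\dots,y_t$, with $t\ge0$, which ends in $R_{c'}$ and has $\pi$-weight at most $4\ell$. Its *height* $H_i$ at $y_i$ is the $\pi$-weight of $y_i,\dots,y_t$ minus $\Delta'$. The channel is *safe* if

$$H_i+\pi'(p,y_i)\ge U(p)\quad\text{for all }i\text{ and all }p\in P.$$

Tails of safe channels are safe. Our reply is

$$U'(z)=\min\Big\{U(z),\ \inf_{\text{safe channels}}\big(H_0+\pi'(z,y_0)\big)\Big\}.$$

For each $z$, only finitely many channels give a value at most $U(z)$. Clearly $U'\le U$, $U'=U$ on $P$, and $U'$ is $(j+1)$-regular.

Since $U$ is $j$-regular, $U(z)\le U(y)+\pi'(z,y)-N\operatorname{dist}(z,y)$. Furthermore, $U\le\Phi_{c_0}\le\Phi_{c'}+\ell$ and $H_i\ge\Phi_{c'}(y_i)-\Delta'$. Thus, for any channel,

$$H_i+\pi'(z,y_i)<U(z)\ \Longrightarrow\ N\operatorname{dist}(z,y_i)<U(y_i)-H_i\le6\ell.\tag{8}$$

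Channels stay within $5\ell$ of $R_{c_0}$. Hence $U'=U$ at distances at least $6\ell$ from $R_{c_0}$. As $r_{j+1}=N\ell$, this proves (i) for $j+1$. Property (iii), with $c'$ in place of $c$, follows from (6).

*Step 3: every $[\tau,c]\in R_c$ starts a safe channel with $H_0=-\Delta$.* Take the detour of order $l$ through a random $v$ to $R_{c'}$. It is a channel with heights $H_\theta=-\Delta-\theta$. Its second half is spread. By (7) and (8), that half violates safety with probability at most $Ca^{-3}$.

The first half lies on the ray $(z_\theta)$, which satisfies the inequality in (iv) with probability at least $1/2$. Suppose that it does, and that safety fails for some $p\in P$ at $z_\theta$, where $\theta\le2\ell$. By (8),

$$\operatorname{dist}(p,z_\theta)<6\theta/N\le\theta/2.$$

Then (iii) gives $\theta>2N/3$. The nonrandom number $\theta_p=\tau_p-\tau$ satisfies $|\theta_p-\theta|<6\theta/N$. Consequently,

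$$N/3<\theta_p<3\ell,\qquad\operatorname{dist}(p,z_{\theta_p})<24\theta_p/N.$$

Let $b$ be the largest integer with $2^{b+1}\le\theta_p$. By (3), the digits of $z_{\theta_p}$ below $b$ are those of $v$. Apply Proposition 2 with the least $\alpha'$ such that $2^{\alpha'-1}\ge24\theta_p/N$. Since $2^{\alpha'-b}\le C/N$, the last event has probability at most $CN^{-\delta}$.

Altogether, the detour is unsafe with probability at most $1/2+Ca^{-3}+C2^JN^{-\delta}<1$.

*Step 4: $U',c',\Delta'$ satisfy* (ii). By (2), $U\ge\Phi_c-\Delta\ge\Phi_{c'}-\Delta'$. Each channel term is also at least $\Phi_{c'}-\Delta'$, and hence so is $U'$. If $\Phi_{c'}(z)\le\ell/N$, a lightest walk from $z$ to $R_{c'}$ is a safe channel, by (6) and (8). As $2N^2r_j\le\ell/N$, we obtain

$$U'=\Phi_{c'}-\Delta'\quad\text{on }Z:=\{z:\operatorname{dist}(z,R_{c'})\le2r_j\}.\tag{9}$$

Let $z\notin R_{c'}$. There are three cases.

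- The value $U'(z)$ is attained by a channel with $y_0\ne z$. Then $U'$ descends along the first edge of a walk realizing $\pi'(z,y_0)$.
- It is attained by a channel with $y_0=z$. Then $U'$ descends along the first edge of the channel.
- It is attained by no channel. Then $U'(z)=U(z)$, and $z\notin R_c$ by Step 3. So $U$ descends at $z$, and so does $U'\le U$.

*Step 5: the remaining $2^j-1$ rounds.* Run the strategy for $j$ afresh from $\Phi_{c'}$, with current data $U'',c'',\Delta''$. Reply with the function equal to $U''-\Delta'$ on $Z$ and to $U'$ off $Z$. The associated word and number are $c''$ and $\Delta'+\Delta''\le r_{j+1}$.

By (9) and (i) for $U''$, the replies never increase and coincide with $U'$ on $Z'=\{\operatorname{dist}(\cdot,R_{c'})\ge r_j\}$. Every vertex lies, together with all its neighbors, in $Z$ or in $Z'$. So (i) and the descent property are inherited. The rest of (ii) follows from $R_{c''}\subset Z$ and

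$$U'\ge\Phi_{c'}-\Delta'\ge U''-\Delta'\ge\Phi_{c''}-\Delta'-\Delta''.$$

By (6), the vertices of $P\cup\{p^*\}$ are at distance at least $N$ from $Z$. Hence their values stay fixed and (iii) holds for them. For vertices named later, both facts come from the restarted strategy.

*Step 6: property* (iv). Fix $\tau\ge0$, and let $(z'_\theta)$ be the ray from $[\tau,c']$ towards $v$. The detours of orders $b=5aj,\dots,l$ from $[\tau,c']$ through $v$ to $R_{c'}$ are spread channels. By (7) and (8), all of them are safe, except with probability at most $(4a+1)Ca^{-3}\le1/(2J)$.

Assume that they are safe. For these $b$ and $2^b\le\theta\le2^{b+1}$, we get

$$U'(z'_\theta)\le2^{b+2}-\theta-\Delta'\le3\theta-\Delta'.$$

For $\theta\ge2\ell$, (2) and (4) give $U'(z'_\theta)\le\Phi_{c_0}(z'_\theta)\le\theta+\ell\le4\theta-\Delta'$. Since $\Delta''\le r_j$, the final function is at most $5\theta-\Delta'-\Delta''$ at $z'_\theta$ for all $\theta\ge r_j$.

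By (3), the ray from $[\tau,c'']$ towards $v$ coincides with $(z'_\theta)$ for $\theta\ge2r_j$. For $\theta\le2r_j$ it lies in $Z$, by (3) and (2), and there (iv) for $U''$ applies. The total probability of failure is at most $(j+1)/(2J)$. □

## 3 Upper Bounds for Locating Solutions

Throughout this section $X$ satisfies $(\mathrm A_D)$ with $D\ge1$, and $g:X\to\mathbb R$ is $L$-Lipschitz. For $x\in X$, $\sigma>0$ and $u\in[0,1)$, put

$$e_{x,\sigma,u}(y)=\min_{i\in\mathbb Z}|d(x,y)-(u+i)\sigma|.$$

The zeros of this function form concentric spheres, which serve as barriers. We sample finely only near them.

**Proposition 4** *Let $x\in X$, $\sigma>0$, $S\ge1$ and $\xi\in(0,1/2]$. There are $u\in[0,1)$ and $P\subset B(x,S\sigma)$, with $|P|\le CS^D\xi^{1-D}\log(1/\xi)$, such that*

$$d(y,P)\le\max\{\xi\sigma,e_{x,\sigma,u}(y)\}\quad\text{for all }y\in B(x,S\sigma).$$

*Proof* Rescale so that $\sigma=1$, and write $e=e_{x,1,u}$. For $0\le k\le\lceil\log_2(1/\xi)\rceil$, take a maximal $2^{-k}$-separated subset $P_k$ of the ball. Keep its points with $e\le3\cdot2^{-k}$, and let $P$ consist of all kept points. For uniformly random $u$, the expected number of points kept from $P_k$ is at most $6C_0S^D2^{k(D-1)}$. So some $u$ gives the required size.

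Given $y$, take the least $k$ with $2^{-k}\le\max\{\xi,e(y)\}$. Then $e(y)\le2\cdot2^{-k}$. Some point of $P_k$ is within $2^{-k}$ of $y$, and it is kept. □

For $\eta\in(0,1/16]$, set

$$n_\eta=\frac{\log(6L/\eta)}{\log(1+1/(96L))},\qquad S=100\big(3+(24L+3)n_\eta\big)\le C\log(1/\eta).$$

We call $(x,\sigma,u)$ a *$t$-trap* if

$$g(y)\ge g(x)-t\,d(x,y)-2L\,e_{x,\sigma,u}(y)\quad\text{whenever }\sigma\le d(x,y)\le S\sigma.$$

**Proposition 5** *Let $1/8\le t\le1/4-2\eta$. Given a $t$-trap $(x,\sigma,u)$, one can find, with at most $C\eta^{1-D}\log^{D+5}(1/\eta)$ evaluations of $g$, a $(t+2\eta)$-trap $(x',\sigma',u')$ such that*

(i) *$S\sigma'\le\sigma$, $d(x,x')\le S\sigma/100$ and $g(x')\le g(x)$;*

(ii) *$g(y)\ge g(x')-\frac34d(x',y)$ whenever $S\sigma'/4\le d(x',y)\le S\sigma/2$.*

*Proof* Rescale $d$ and $g$ so that $\sigma=1$, and put $s=t+\eta$. Let $b(y)$ be the least of the numbers $u+2,u+3,\dots$ exceeding $d(x,y)$. Define

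$$w(y)=b(y)-d(x,y)\in(0,3],\qquad H(y)=\eta+g(x)-g(y)-s\,d(x,y).$$

Then $H(x)=\eta$ and

$$H\le2Lw\le6L\quad\text{on }B(x,S).\tag{10}$$

For $d(x,y)\ge1$, this follows from the trap inequality. For $d(x,y)<1$, it holds because $w(y)>1$.

We move a point $z$, starting from $x$. At each position put $\rho=w(z)/3$ and $\sigma'=\rho/S$, and make two tests.

*Short test.* Take $u'$ and $P$ from Proposition 4 for $z$, $\sigma'$, $S$ and $\xi=\eta/(2L)$. Look for $p\in P$ with $d(z,p)\ge\sigma'/2$ and $g(p)<g(z)-s\,d(z,p)$.

*Long test.* Take a subset $P'$ of the annulus $\{\rho/4\le d(z,\cdot)\le S/2\}$ such that $d(y,P')\le d(z,y)/(8L)$ on this annulus. Splitting it into dyadic annuli, we can have $|P'|\le C\log(S/\rho)$. Look for $p\in P'$ with $g(p)<g(z)-\frac12d(z,p)$.

If either test finds a point, move to it. Otherwise stop and return $(z,\sigma',u')$.

Assume that $d(x,z)\le S/100$ so far, so that (10) also holds at the next point $p$. A long move gives

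$$H(p)-H(z)\ge d(z,p)/4\ge w(z)/48\ge H(z)/(96L).$$

A short move gives $b(p)\le b(z)$ and

$$H(p)-H(z)\ge s\big(d(z,p)+d(x,z)-d(x,p)\big)\ge0.\tag{11}$$

Hence there are at most $n_\eta$ long moves. Each has length at most $24L$ and increases $b$ by at most $24L+3$. By the choice of $S$ and induction, $d(x,z)\le b(z)\le S/100$ throughout. In particular, $\eta\le H(z)\le6L$ and $\eta/(2L)\le w(z)\le3$.

A short move has length at least $w(z)/(6S)$. If $d(x,p)-d(x,z)\ge d(z,p)/2$, it multiplies $w$ by at most $1-1/(12S)$. So at most $CS\log(1/\eta)$ such moves occur in a row. By (10) and (11), every other short move multiplies $H$ by at least $1+1/(192LS)$, so there are at most $CS\log(1/\eta)$ of these in all. The process therefore stops after at most $C\log^4(1/\eta)$ moves. Proposition 4 now gives the stated number of evaluations.

Every move decreases $g$, and $\rho\le1$, so (i) holds. At the final point $z$, let $\sigma'\le d(z,y)\le S\sigma'$, and take $p\in P$ nearest to $y$. Then $d(y,p)\le\sigma'/2$, so $d(z,p)\ge\sigma'/2$. As the short test found nothing,

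$$g(y)\ge g(z)-s\,d(z,y)-2L\,d(y,p)\ge g(z)-(s+\eta)d(z,y)-2L\,e_{z,\sigma',u'}(y).$$

Thus we have a $(t+2\eta)$-trap. In the same way the long test gives (ii), because $\frac12+(L+\frac12)/(8L)\le\frac34$. □

**Theorem 1** *Let $X$ be compact and satisfy $(\mathrm A_D)$ with $D\ge1$. Let $f$ satisfy* (F), *and let $x_0\in X$, $m\ge2$ and $r=2^{-m}$. There is a method which evaluates $f(x_0,\cdot,\bar\lambda)$ on a set $P$ of at most $Cm^D(\log m)^{D+5}$ points and returns $\hat x$ with the following property. For every $\lambda\in\Lambda$,*

$$\max_{p\in P}|f(x_0,p,\lambda)-f(x_0,p,\bar\lambda)|\le r/20\ \Longrightarrow\ d(\hat x,\hat\Sigma(\lambda))<r.$$

*In particular, $E_{X,L}(m)\le Cm^D(\log m)^{D+5}$.*

*Proof* Let $g=f(x_0,\cdot,\bar\lambda)$ and $\sigma_0=1+\operatorname{diam}X$. Take the least $K$ with $100^{1-K}\sigma_0\le r$, and put $\eta=1/(16K)$. The triple $(x_0,\sigma_0,0)$ is vacuously a $\frac18$-trap. Apply Proposition 5 $K$ times, obtaining traps $(x_k,\sigma_k,u_k)$, and return $\hat x=x_K$. Since $K\le Cm$, the number of evaluations is as stated.

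We claim that

$$g(y)\ge g(\hat x)-\tfrac45d(\hat x,y)\quad\text{whenever }d(\hat x,y)\ge r.\tag{12}$$

The radii $\rho_k=S\sigma_k$ satisfy $\rho_{k+1}\le\rho_k/100$, $\rho_K\le r$ and $d(x_k,\hat x)\le\rho_k/99$. Choose $1\le k\le K$ with $\rho_k/3\le d(\hat x,y)\le\rho_{k-1}/3$. Then $d(x_k,\hat x)\le d(\hat x,y)/33$, so Proposition 5(ii) applies to $x_k$ and $y$. It yields $g(y)\ge g(x_k)-\frac34\cdot\frac{34}{33}d(\hat x,y)$. As $g(x_k)\ge g(\hat x)$, (12) follows.

Now let $\lambda$ be as in the statement and $g'=f(x_0,\cdot,\lambda)$. The function

$$g''=\max\{g'-r/20,\ \min\{g,g'+r/20\}\}$$

is $L$-Lipschitz and equals $g$ on $P$. The method runs identically on $g''$, so (12) holds for $g''$. Hence, for $d(\hat x,y)\ge r$,

$$f(\hat x,y,\lambda)\ge g'(y)-g'(\hat x)\ge-\tfrac45d(\hat x,y)-r/10>-d(\hat x,y).$$

The solution provided by Proposition 1(i) for $x=\hat x$ is therefore closer than $r$ to $\hat x$. □

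*Remark 1* Suppose that $f$ is also continuous in $\lambda$. In the notation of [1], Theorem 1 produces a point of $\operatorname{liminf}^*_{\lambda\to\bar\lambda}\{x:d(x,\hat\Sigma(\lambda))<r\}$, that is, one point which lies in these sets for all $\lambda$ near $\bar\lambda$. It also gives an explicit neighborhood of $\bar\lambda$ on which this holds.

## 4 Lower Bounds for Locating Solutions

Fix $D>1$ and $L>1$, and use Section 2 with $\delta=D-1$. In addition to (1), put

$$\kappa=\tfrac13\min\{L-1,1\},\quad s^*=1+\kappa,\quad K=\lceil4JN/\kappa\rceil,\quad\eta=1/K,\quad B=h+3a,\quad q=\frac{2^J}{2\mu}-1.$$

From now on $a$ is large in terms of $D$ and $L$. The *drop* of a function $G$ along an oriented edge $(z,z')$ is $G(z)-G(z')$. A function on $\Gamma_b^\circ$ is *$s$-admissible* if all its drops are at most $L$ and it equals $0$ at level $0$ and $-s2^b$ at level $2^b$. A *$\sigma$-exit* of a vertex is an edge leaving it which either has drop at least $s^*$, or is forward and has drop at least $\sigma$.

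We first show that one block of $B$ digits lets us raise the slope by $3\eta$ at the named vertices, while losing at most $\eta$ elsewhere.

**Proposition 6** *For every $s\in[-1,s^*]$, there is a strategy for $2^J-1$ rounds on $\Gamma_B^\circ$ such that, at every moment,*

(i) *the function is $s$-admissible;*

(ii) *every vertex of level less than $2^B$ has an $(s-\eta)$-exit, and it has an $(s+3\eta)$-exit if it has been named.*

*Proof* Put $M=2^h=r_J$, $\tau_0=NM$, $T=N^3M=2^B$ and $s'=s-\eta$. Map $\Gamma_B^\circ$ to $\Gamma_h$ by subtracting $\tau_0$ from the level and keeping the first $h$ digits. This map $z\mapsto\tilde z$ is well defined, since $M$ divides $\tau_0$. If $z$ has level in $(0,T)$, every edge at $\tilde z$ lifts to an edge at $z$.

In $\Gamma_h$, forward edges starting at nonnegative levels have weight $1$. Give every other oriented edge, from level $\tau$ to level $\tau'$, the weight

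$$\frac{1+2\kappa-s'(\tau'-\tau)}{4\eta}.$$

It lies in $[1,N^2]$, because $|s'|\le s^*$. Play the strategy of Proposition 3, with $j=J$, against the images of the named vertices. For $z$ of level $\tau$, define

$$F(z)=4\eta\,U(\tilde z)-s'(\tau-\tau_0)-s^*\tau_0-M.$$

Since $U$ is $J$-regular, the drops of $F$ are at most $\max\{s+3\eta,1+2\kappa\}+4\eta JN\le L$. Let $0<\tau<T$. If $\tilde z\notin R_c$, in particular if $z$ is named, the descent of $U$ gives an $(s+3\eta)$-exit for $F$. If $\tilde z\in R_c$, the forward edge along $R_c$ lifts to an edge with drop $s'$.

We have $|U(\tilde z)|\le M$ for $\tau\ge\tau_0$. For $\tau=0$, every walk from $\tilde z$ to $R_c$ contains at least $\tau_0$ forward edges starting at negative levels, so $U(\tilde z)\ge\tau_0(1+2\kappa-s')/(4\eta)-M$. Therefore

$$\begin{aligned}F&\ge\kappa\tau_0-2M\ge0&&\text{at level }0,\\F&\le-s^*\tau_0&&\text{at level }\tau_0,\\F&\ge-sT+\eta T-2s^*\tau_0-2M\ge-sT&&\text{at level }T.\end{aligned}$$

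Reply with $G=\min\{F,V_1,V_2\}$, where

$$V_1=s^*(|\tau-\tau_0|-\tau_0),\qquad V_2=s^*(T-\tau)-sT.$$

Since $V_2(0)\ge0$ and $V_1(T)\ge T$, property (i) holds.

For (ii), let $\tau<T$. An exit for a function attaining the minimum at $z$ is also an exit for $G$. The function $V_2$ has an edge of drop $s^*$ at $z$, and so has $V_1$ if $\tau\ne\tau_0$. At level $\tau_0$ the minimum is attained by $F$ or $V_2$, and at level $0$ it is attained by $V_1$. This covers all cases. □

Next we add up the gains of many blocks. The point is that the opponent must spend $q$ further rounds on each block whose gain is to be cancelled.

Consider a segment of length $T'$ with end values $y_0$ and $y_1$. Its *roof* is the function

$$t\mapsto\min\{y_0+\gamma t,\ y_1+\gamma(T'-t)\},\qquad\gamma=\max\{s^*,|y_0-y_1|/T'\}.$$

The roof takes the given end values, and it is affine if $|y_0-y_1|\ge s^*T'$. From each interior point it decreases at rate at least $s^*$ in some direction.

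**Proposition 7** *Let $0\le k\le K$ and $s\in[-1+k\eta,s^*]$. There is a strategy on $\Gamma_{kB}^\circ$, for any number of rounds, whose functions are $s$-admissible and have the following property. After $Q$ rounds, every named vertex of level less than $2^{kB}$ has an edge with drop at least*

$$\min\{s^*,\ s+3k\eta-4\eta Q/q\}.$$

*Proof* For $k=0$ the graph is one edge, with drop $s$. To pass from $k$ to $k+1$, split each word into its first $kB$ and last $B$ digits. The last digits define a *coarse* graph $\Gamma_B^\circ$. For a coarse edge $e=(\sigma,w')$, the vertices

$$[\sigma2^{kB}+\tau,(w,w')],\qquad0\le\tau\le2^{kB},$$

form a copy $\Gamma^e$ of $\Gamma_{kB}^\circ$. The copies partition the edges of $\Gamma_{(k+1)B}^\circ$. A vertex $x$ either is an inner vertex of one copy $\Gamma^e$, or lies over a coarse vertex $z$ and belongs to the copies of all edges at $z$. Let $Y(x)$ consist of the two ends of $e$ in the first case, and of $z$ in the second.

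On the coarse graph, run Proposition 6 with slope $s$. Let $G^c$ be its current function and $s_e$ the forward drop of $G^c$ along $e$. When $x$ is named, proceed as follows.

1. Name in the coarse game all vertices of $Y(x)$ and their neighbors which were not named before; there are at most $2\mu$ of them. If too few rounds are left, *close* that game instead. From then on, $G^c$ stays fixed and this step is skipped.
2. Classify each unclassified edge $e$ at a vertex of $Y(x)$. It is *live* if $s_0\le s_e<s^*$, where $s_0=s+3\eta$ while the coarse game is open and $s_0=s-\eta$ afterwards. The end values and the class of $e$ never change again.
3. On each newly live edge, start the strategy for $k$ with slope $s_e\in[-1+k\eta,s^*]$. Then name $x$ in the game of every live edge whose copy contains $x$.

Our function equals $2^{kB}G^c(z)$ over each coarse vertex $z$. On the copy of a live edge, it is the function of that edge's game plus the appropriate constant. On every other copy it is the roof, as a function of the level. It is $s$-admissible, and its values at named vertices do not change.

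Consider a named vertex $x$, not on the last level, after $Q$ rounds. If $x$ is an inner vertex of a copy carrying a roof, it has an edge with drop at least $s^*$.

Suppose that $x$ lies over $z$. All edges at $z$ are classified. If $z$ was named in the coarse game, it has an $(s+3\eta)$-exit. If not, all edges at $z$ were classified after the closing, and $z$ has an $(s-\eta)$-exit. In both cases the exit either is a live forward edge or has drop at least $s^*$. In the latter situation its roof is affine, and we are done.

It remains to treat the case where $x$ was named in the game of a live edge $e$ and is not on the last level of $\Gamma^e$. Let $Q_e\le Q$ be the number of rounds of that game. By induction, $x$ has an edge with drop at least

$$\min\{s^*,\ s_e+3k\eta-4\eta Q_e/q\}.$$

If the coarse game is still open, then $s_e\ge s+3\eta$, which suffices.

If it is closed, at least $2^J$ coarse vertices were requested. The $Q_e$ rounds in $\Gamma^e$ together request at most $2\mu$ vertices, namely the ends of $e$ and their neighbors. Thus $2\mu(Q-Q_e+1)\ge2^J$, that is, $Q_e\le Q-q$. Together with $s_e\ge s-\eta$, this gives the required bound. □

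We now define the space. Let $W_k\subset\mathbb R/\mathbb Z$ be the set of odd multiples of $2^{-k}$. For two points $(t,w)$ and $(t',w')$ of $(\mathbb R/\mathbb Z)\times\prod_{k\ge1}A_k$, consider the paths in $\mathbb R/\mathbb Z$ from $t$ to $t'$ which meet $W_k$ for every $k$ with $w_k\ne w'_k$. Let $d$ be the infimum of their lengths. Concatenation of paths shows that $d$ is a pseudometric. We denote by $X_D$ the associated metric space.

**Theorem 2** *For every $D>1$, the space $X_D$ is compact and satisfies $(\mathrm A_D)$. For every $L>1$, there is $c>0$ such that, for all large $m$,*

$$E_{X_D,L}(m)\ge c\,m^D(\log m)^{-3D-3}.$$

*The bound remains true with all of the following concessions:*

(i) *$f(x,y,\bar\lambda)=g(y)-g(x)$ for an $L$-Lipschitz function $g$;*

(ii) *an evaluation at $(x,y)$ reveals $g$ on $B(x,2^{-m})\cup B(y,2^{-m})$;*

(iii) *the returned point only has to be within $2^{-m}$ of the larger set $\Sigma(\bar\lambda)$.*

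*Proof* A closed arc of length $2^{-k}$ meets $W_i$ for all $i>k$. So its product with a set of sequences having $k$ prescribed first letters has diameter at most $3\cdot2^{-k}$. Call such a product a *$k$-cell*. It follows that $X_D$ is a continuous image of a compact product space, and hence compact.

Consider a ball of radius less than $2^{-j-1}$ about $(t,w)$. The open arc of radius $2^{-j-1}$ about $t$ contains at most one multiple of $2^{-j}$. So the first $j$ letters are constant on the ball, apart from one position. For $k\ge j$, the ball is therefore covered by $C2^{k-j}2^{\delta(k-j)}$ $k$-cells. For $j=0$, the same count covers all of $X_D$. This gives $(\mathrm A_D)$.

Put $n=KB$, and take $\Gamma_n^\circ$ with the alphabets $A_n,\dots,A_1$. Identify $[0,w]$ with $[2^n,w]$ for each $w$, and give the edges length $2^{-n}$. We obtain a metric graph $X^{(n)}$. Forgetting the letters after the $n$th defines a projection $X_D\to X^{(n)}$. It is $1$-Lipschitz, because each path in the definition of $d$ lifts to a path of the same length in $X^{(n)}$. Conversely, a move of length $\varepsilon$ along an edge, starting at the image of $x\in X_D$, lifts to a point within $\varepsilon$ of $x$: keep the letters after the $n$th.

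Use Proposition 7 with $k=K$ and $s=0$. Its functions vanish at both end levels, so they are defined on the vertices of $X^{(n)}$. Multiply them by $2^{-n}$, extend them to the edges by roofs, and compose with the projection. This yields $L$-Lipschitz functions $g$ on $X_D$.

Whenever the method asks about a point $x$, name all vertices of $X^{(n)}$ within $2\cdot2^{-n}$ of its image, using level $0$ for the identified vertices. This takes at most $C$ rounds and fixes $g$ on $B(x,2^{-n})$ for good. Then reveal $g$ on this ball. Treat the returned point $\hat x$ in the same way. The final $g$ is consistent with all answers, so the method returns $\hat x$ when run on it.

Suppose that at most $Kq/4$ rounds were used. As $3K\eta-K\eta=2\ge s^*$, every named vertex has an edge with drop at least $s^*$. The image of any $x\in B(\hat x,2^{-n})$ is a named vertex or an interior point of an edge. In either case $g$ decreases from it, along an edge, at rate at least $s^*$. Lifting a short move, we find $\varepsilon>0$ and $y\in X_D$ with

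$$g(y)-g(x)+d(x,y)\le-s^*\varepsilon+\varepsilon<0.$$

Thus $B(\hat x,2^{-n})$ does not meet $\Sigma(\bar\lambda)$. For $n\le m$, a successful method therefore needs at least $Kq/C-1$ evaluations.

Finally, up to constant factors, $K$ is of order $aN$, $n$ is of order $a^3N$, and $Kq$ is of order $N^Da^{-3}$. Choose the largest $a$ for which $n\le m$. Then $a\le C\log m$ and $m\le Ca^3N$, which gives the asserted bound. □

*Remark 2* The restriction $L>1$ is necessary for Theorem 2 with concession (iii), since for $L\le1$ every point solves $(\mathrm{EP}_{\bar\lambda})$.

The difficulty lies in finding a solution, not in verifying it. Let $\bar x$ be an Ekeland point of $g$ for the metric $d/2$. Under $(\mathrm A_D)$, the set $\{d(\bar x,\cdot)\ge2^{-m}\}$ has a net as in the long test with $O(m)$ points. The values of $g$ there and at $\bar x$ already imply (12) with $\hat x=\bar x$.

## 5 Particular Cases

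### 5.1 Spaces of Finite Assouad Dimension

**Corollary 1** *For every compact metric space $X$ and every $L>1$,*

$$\limsup_{m\to\infty}\frac{\log(1+E_{X,L}(m))}{\log m}\le\max\{1,\dim_AX\}.$$

*For $X=X_D$ with $D>1$, the limit exists and both sides equal $D$.*

*Proof* Apply Theorem 1 with any exponent greater than the right-hand side. For $X_D$, Theorem 2 shows that $\dim_AX_D\le D$ and that the lower limit is at least $D$. □

Consequently, on $X_D$ the best error which a deterministic method can guarantee with $Q$ evaluations is $\exp(-Q^{1/D+o(1)})$. In particular, no such method guarantees a linear rate of convergence.

### 5.2 Ultrametric Spaces

We do not claim that the exponent in Theorem 1 is optimal for each individual space, for instance for subsets of $\mathbb R^n$. The first example below shows that it need not be. The second shows that $(\mathrm A_D)$ can neither be dropped nor be replaced by finiteness of the box dimension.

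*Example 1* (large dimension, linear cost) Let $X$ be a compact ultrametric space satisfying $(\mathrm A_D)$, and put $\rho_k=2^{-k}\operatorname{diam}X$. Starting from any $x_0$, let $x_{k+1}$ minimize $g$ on a maximal $\rho_k/(4L)$-separated subset of $B(x_k,\rho_k)$ containing $x_k$. Each step costs at most $C$ evaluations.

Stop at the first $K$ with $\rho_K<2^{-m}$, and put $\hat x=x_K$. By the ultrametric inequality, $B(x_k,\rho_k)=B(\hat x,\rho_k)$. Hence, if $k<K$ and $\rho_{k+1}<d(\hat x,y)\le\rho_k$, then

$$g(y)\ge g(x_{k+1})-\rho_k/4\ge g(\hat x)-\tfrac12d(\hat x,y).$$

So (12) holds, and $E_{X,L}(m)=O(m)$ whatever $D$ is.

*Example 2* (compactness alone gives no rate) Let $X$ consist of disjoint nonempty finite sets $S_1,S_2,\dots$ and a singleton $S_\infty$. Put $d(x,y)=2^{-\min\{i,j\}}$ for distinct $x\in S_i$ and $y\in S_j$. This is a compact ultrametric space.

For $p\in S_j$ and $g=L\,d(\cdot,p)$, the only solution is $p$. The value of $g$ at any other point does not depend on the choice of $p$ in $S_j$. Each evaluation of $f$ inspects two points, so

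$$E_{X,L}(j+1)\ge(|S_j|-1)/2.$$

Thus the cost can grow arbitrarily fast, although Proposition 1 applies. For $|S_j|=\lceil2^{\sqrt j}\rceil$, the space has box dimension zero and the cost exceeds every power of $m$.

## References

1. Anh, L.Q., Khanh, P.Q., Quy, D.N.: About semicontinuity of set-valued maps and stability of quasivariational inclusions. Set-Valued Var. Anal. **22**, 533–555 (2014)
2. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
3. Bianchi, M., Kassay, G., Pini, R.: Existence of equilibria via Ekeland's principle. J. Math. Anal. Appl. **305**, 502–512 (2005)
4. Attouch, H., Riahi, H.: Stability results for Ekeland's ε-variational principle and cone extremal solutions. Math. Oper. Res. **18**, 173–201 (1993)
5. Attouch, H., Beer, G.: Stability of the geometric Ekeland variational principle: convex case. J. Optim. Theory Appl. **81**, 1–19 (1994)
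6. Fernández-Duque, D., Shafer, P., Yokoyama, K.: Ekeland's variational principle in weak and strong systems of arithmetic. arXiv:1902.03915 (2019)
7. Bridges, D.S.: A constructive version of Ekeland's variational principle. arXiv:2606.10339 (2026)
8. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763 (2021)
9. Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)
10. Vavasis, S.A.: Black-box complexity of local minimization. SIAM J. Optim. **3**, 60–80 (1993)
11. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. In: Proceedings of the 33rd Conference on Learning Theory (2020)
12. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157 (2023)
13. Laakso, T.J.: Ahlfors Q-regular spaces with arbitrary Q > 1 admitting weak Poincaré inequality. Geom. Funct. Anal. **10**, 111–123 (2000)
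14. Llewellyn, D.C., Tovey, C., Trick, M.: Local optimization on graphs. Discrete Appl. Math. **23**, 157–178 (1989)
15. Bentley, J.L., Saxe, J.B.: Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms **1**, 301–358 (1980)
16. Valiant, L.G., Brebner, G.J.: Universal schemes for parallel communication. In: Proceedings of the 13th ACM Symposium on Theory of Computing, pp. 263–277 (1981)
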